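# A short convergence proof for regional source localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAP algorithms of Dandach and Bullo use noisy signal strengths to decide which of several regions holds a source. This note derives their convergence results from one triangle inequality. When the noise lies in a fixed ball, one side of the inequality bounds the score of every wrong region from above, and the other side bounds the total score from below. The two probability estimates of Dandach and Bullo follow with their original constants. The strong law of large numbers then gives almost sure convergence, with complete or limited communication.

## I. Introduction

### A. Problem description and motivation

A source transmits from an unknown point of a planar environment that is divided into regions. Each region is scored by integrating the likelihood of the sensor readings over it, and the maximum a posteriori (MAP) rule returns a region of highest score.

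The main result of Dandach and Bullo [1, Section V] concerns three or more non-collinear sensors and has three parts:

1. With high probability, a wrong region has an exponentially small score (Theorem V.4 there).
2. With high probability, the correct region has all but an exponentially small amount of the total score (Theorem V.5 there).
3. As measurements accumulate, the decision almost surely becomes correct.

The purpose of this note is to obtain all three parts from a single elementary estimate.

### B. Literature review

The proof in [1] uses three preparatory lemmas. It solves the trilateration equations, expands a sum of squares and controls its cross terms coordinate by coordinate, and integrates the resulting bound. Two later steps need more justification than they receive. The proof of part 2 multiplies the probabilities of events that depend on the same noise. Part 3 is inferred from estimates at fixed noise levels, with no quantitative lower bound on the total score, which itself varies with the noise. A journal sequel [2] treats sequential algorithms. I have not been able to examine its proofs, so comparisons here are with [1].

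Part 3 can also be reached through the theory of posterior consistency. Doob's martingale argument [3] covers almost every source position. Schwartz's theorem [4] covers individual positions, and its usual proof combines consistent tests with Fubini's theorem and Fatou's lemma. Miller [5, Theorems 2 and 3] replaces the tests by a deterministic separation condition. His is the closest general result that I know. These theorems are asymptotic and do not supply the explicit bounds of parts 1 and 2. Within localization, consistency is known for a discretized posterior with binary measurements [6] and for maximum likelihood estimation from signal strengths [7].

Comparing the likelihood far from the true parameter with the likelihood near it is a classical idea. It underlies Laplace's method and [4], [5], and a pointwise version for small Gaussian noise appears in [8]. I borrow this idea, as well as the standard bisector argument for trilateration.

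### C. Contributions

The known route to all three parts is the calculation in [1] followed by a separate consistency theorem. The proof below is simpler in three ways.

- A triangle inequality replaces the expansion of squares. The auxiliary constants that drive the proof in [1] are needed only to check, in one line, that our bound implies the published one.
- One event controls all the regions, so no probabilities have to be combined.
- The same inequality, on the same event, bounds the total score from below. No tests, martingales or limits under the integral sign are needed.

No result of [1]–[8] is used. Part 3 requires the source to lie in the support of the prior. This condition is not stated in [1], but it holds with probability one under the prior used there, and the Appendix shows that it cannot be omitted.

### D. Paper organization

Section II fixes the model, and Section III writes both algorithms as one decision rule. Section IV contains the whole proof, and Section V concludes. The Appendix discusses two points about the statements.

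## II. Problem formulation

Let $C\subset\mathbb R^2$ be compact, with area $A>0$. It is the union of nonempty compact regions $W_1,\dots,W_M$, of areas $A_1,\dots,A_M$, any two of which meet in a set of zero area. Sensors sit at $x_1,\dots,x_N$. In [1] one has $M=N$. Allowing the two numbers to differ lets us treat both algorithms together.

Given $P,d_0>0$ and $\beta>2$, define the continuous map $g:\mathbb R^2\to\mathbb R^N$ by

$$
g_\ell(y)=\ln\frac{Pd_0}{d_0+\|y-x_\ell\|^\beta},\qquad \ell=1,\dots,N.
$$

A source at $s\in C$ produces the vector of logarithmic received powers

$$
z=g(s)+n,
$$

where $n_1,\dots,n_N$ are independent Gaussian variables with mean zero and variance $\sigma^2$. The source is fixed, probabilities refer to the noise, and all norms are Euclidean.

### A. Scores with a single measurement

Let $H_j$ be the hypothesis that the source is in $W_j$, and give the source position the uniform prior on $C$. In terms of the decreasing function

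$$
\varphi(t)=\frac{\exp(-t^2/2\sigma^2)}{A\,(2\pi\sigma^2)^{N/2}},\qquad t\ge0,
$$

the score of $W_j$ and the total score are

$$
I_j=p(z\mid H_j)P(H_j)=\int_{W_j}\varphi\big(\|z-g(y)\|\big)\,dy, \tag{1}
$$

$$
p(z)=\sum_{j=1}^M I_j=\int_C\varphi\big(\|z-g(y)\|\big)\,dy>0. \tag{2}
$$

### B. Scores with aggregated measurements

After $k$ independent rounds, each sensor reports the mean of its $k$ logarithmic readings. The formulas above then apply with $n$ replaced by the mean $\bar n(k)$ of the noise vectors, and with $\sigma^2$ replaced by $\sigma^2/k$. (Equation (5) of [1] displays a mean of powers, but the surrounding text and the variance $\sigma^2/k$ refer to the mean of logarithms.)

## III. Decision making with all-to-all or limited information

The *MAP rule* returns an index $j$ that maximizes $I_j$, with ties broken arbitrarily. The decision is *correct* if $s\in W_j$.

### A. All-to-all communication

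Every sensor applies the MAP rule to all the readings and all the regions.

### B. Limited communication

Let $\mathcal N_m$ consist of sensor $m$ and its neighbors. Sensor $m$ uses only the readings indexed by $\mathcal N_m$. It scores the regions $W_j$ with $j\in\mathcal N_m$ and, if it is nonempty, the outside region

$$
W_0=\bigcup_{j\notin\mathcal N_m}W_j .
$$

The set $W_0$ is compact. Up to zero area it is the complement in $C$ of the neighborhood's regions, so its score is the one used in [1]. Each sensor therefore runs the MAP rule on an instance of Section II, with its own $M$ and $N$.

**Assumption III.1 (Non-collinearity).** *The sensors whose readings enter the MAP rule do not all lie on one line.*

With limited communication this is required of every neighborhood, as in [1]. The next condition is used only for almost sure convergence.

**Assumption III.2 (Source in the support of the prior).** *Every disc centered at $s$ meets $C$ in a set of positive area.*

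This holds for every $s\in C$ when $C$ is the closure of its interior, for example a polygon. For an arbitrary $C$ it holds for almost every $s$.

## IV. Convergence of the algorithms

Assumption III.1 is in force throughout. Put $\delta(y)=\|g(y)-g(s)\|$. Since $z=g(s)+n$, the triangle inequality gives

$$
\boxed{\ \delta(y)-\|n\|\ \le\ \|z-g(y)\|\ \le\ \delta(y)+\|n\|.\ } \tag{3}
$$

To use it, we first note that $\delta$ stays away from zero on a wrong region.

**Lemma IV.1 (Separation).** *If $s\notin W_j$, then $\min_{W_j}\delta>0$.*

*Proof.* If $\delta(y)=0$ for some $y\ne s$, then each sensor is equidistant from $y$ and $s$. All the sensors then lie on the perpendicular bisector of these two points, which is excluded. So the continuous function $\delta$ is positive on the compact set $W_j$. ∎

For each $j$ with $s\notin W_j$, fix any $L_j$ with $0<L_j\le\min_{W_j}\delta^2$, and set

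$$
r_j=\tfrac14\sqrt{L_j}.
$$

To state the bounds of [1], also fix any $U_j\ge\max_{y\in W_j,\,\ell}|g_\ell(y)-g_\ell(s)|$, let $Q$ be the standard Gaussian tail function, and write

$$
\eta_j=\sqrt{U_j^2+\frac{L_j}{2N}}-U_j,\qquad
\epsilon_j(\sigma)=\frac{A_j\exp(-L_j/4\sigma^2)}{A(2\pi\sigma^2)^{N/2}},\qquad
\mu_j(\sigma)=\big(1-2Q(\eta_j/\sigma)\big)^N .
$$

In our notation, $\epsilon_j(\sigma)=A_j\,\varphi(\sqrt8\,r_j)$.

**Theorem IV.2 (Upper bound for a wrong region; [1, Theorem V.4]).** *Let $s\notin W_j$. Then $I_j\le\epsilon_j(\sigma)$ whenever $\|n\|\le r_j$, and*

$$
\operatorname{Prob}\big[I_j\le\epsilon_j(\sigma)\big]\ \ge\ \operatorname{Prob}\big[\|n\|\le r_j\big]\ \ge\ \mu_j(\sigma).
$$

*Moreover, $\epsilon_j(\sigma)\to0$ and $\mu_j(\sigma)\to1$ as $\sigma\to0^+$.*

*Proof.* If $\|n\|\le r_j$, the left side of (3) gives $\|z-g(y)\|\ge4r_j-r_j$ on $W_j$. By (1),

$$
I_j\le A_j\,\varphi(3r_j)\le A_j\,\varphi(\sqrt8\,r_j)=\epsilon_j(\sigma).
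$$

Next, $\mu_j(\sigma)$ is the probability that $n$ lies in the cube $[-\eta_j,\eta_j]^N$. This cube is inside the ball $\|n\|\le r_j$, because $\sqrt{U^2+t}-U\le t/(2U)$ and $L_j\le NU_j^2$ give

$$
\sqrt N\,\eta_j\le\frac{L_j}{4\sqrt N\,U_j}\le r_j .
$$

The limits hold because $L_j>0$ and $\eta_j>0$. ∎

These balls are concentric, so the smallest one serves every wrong region. Let $J=\{j: s\notin W_j\}$ and

$$
r=\min_{j\in J}r_j .
$$

We may assume that $J$ is nonempty, since otherwise the next two theorems are trivial.

**Theorem IV.3 (Lower bound for the correct region; [1, Theorem V.5]).** *Let $W_i$ be the only region containing $s$, and put*

$$
\Psi(\sigma)=p(z)-\sum_{j\ne i}\epsilon_j(\sigma),\qquad \Omega(\sigma)=\prod_{j\ne i}\mu_j(\sigma).
$$

*Then*

$$
\operatorname{Prob}\big[I_i\ge\Psi(\sigma)\big]\ \ge\ \min_{j\ne i}\mu_j(\sigma)\ \ge\ \Omega(\sigma).
$$

*Moreover, $p(z)>0$, and as $\sigma\to0^+$ we have $\Psi(\sigma)-p(z)\to0$ and $\Omega(\sigma)\to1$.*

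*Proof.* If $\|n\|\le r$, Theorem IV.2 gives $I_j\le\epsilon_j(\sigma)$ for all $j\neq i$, so $I_i\ge\Psi(\sigma)$ by (2). Since $r$ is one of the $r_j$, this event has probability at least $\min_{j\ne i}\mu_j(\sigma)$. The minimum of numbers in $[0,1]$ is at least their product. The remaining claims follow from (2) and the limits in Theorem IV.2. ∎

The hypothesis that only one region contains $s$ is also that of [1], where the regions are called disjoint and $L_j>0$ is required for every $j\ne i$. The last theorem uses the other side of (3), and it allows a source on a shared boundary as well.

**Theorem IV.4 (Almost sure convergence).** *Under Assumption III.2, with probability one, the MAP decision from $k$ aggregated measurements is correct for all sufficiently large $k$. This holds simultaneously at all sensors, for both algorithms of Section III.*

*Proof.* By continuity of $\delta$ and Assumption III.2, the set $\{y\in C:\delta(y)\le r\}$ has area $b>0$. Suppose $\|n\|\le r$. On this set the right side of (3) gives $\|z-g(y)\|\le2r$, so $p(z)\ge b\,\varphi(2r)$. Together with Theorem IV.2, this yields

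$$
\sum_{j\in J}\frac{I_j}{p(z)}\ \le\ \sum_{j\in J}\frac{\epsilon_j(\sigma)}{p(z)}\ \le\ \frac{A\,\varphi(\sqrt8\,r)}{b\,\varphi(2r)}\ =\ \frac Ab\,e^{-2r^2/\sigma^2}. \tag{4}
$$

A maximal score is at least $p(z)/M$. Hence no index in $J$ can be chosen when the right side of (4) is less than $1/M$. With $k$ aggregated measurements, the decision is therefore correct whenever

$$
\|\bar n(k)\|\le r\qquad\text{and}\qquad k>\frac{\sigma^2}{2r^2}\ln\frac{MA}{b}. \tag{5}
$$

Neither $r$ nor $b$ depends on $k$, and $\bar n(k)\to0$ almost surely by the strong law of large numbers. So (5) almost surely holds for all large $k$. Each algorithm consists of finitely many instances of the MAP rule, which proves the last claim. ∎

In particular, suppose that $s$ lies only in $W_i$. With all-to-all communication, every sensor eventually returns $i$. With limited communication, sensor $m$ eventually returns $i$ if $i\in\mathcal N_m$, and $0$ otherwise.

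**Remark IV.5 (Finitely many measurements).** Once $k$ exceeds the threshold in (5), the probability of a wrong decision is at most $\operatorname{Prob}[\chi^2_N>kr^2/\sigma^2]$, where $\chi_N^2$ is chi-squared with $N$ degrees of freedom. This bound decays exponentially in $k$.

## V. Conclusion

The convergence of regional localization comes down to comparing two distances. If the noise has norm at most $r$, the measurement is at least $3r$ from the signal predicted by any point of a wrong region. It is also within $2r$ of the signals predicted on a set of positive area. Integrating the Gaussian density over these sets gives both estimates of Dandach and Bullo, and the strong law gives almost sure convergence of both algorithms.

## References

[1] S. H. Dandach and F. Bullo, "Algorithms for regional source localization," arXiv:0903.3061, 2009.

[2] S. H. Dandach and F. Bullo, "Distributed sequential algorithms for regional source localization," *Automatica*, vol. 49, 2013.

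[3] J. L. Doob, "Application of the theory of martingales," in *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, pp. 23–27, 1949.

[4] L. Schwartz, "On Bayes procedures," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 4, pp. 10–26, 1965.

[5] J. W. Miller, "Asymptotic normality, concentration, and coverage of generalized posteriors," *Journal of Machine Learning Research*, vol. 22, 2021. arXiv:1907.09611.

[6] D. D. Selvaratnam, I. Shames, J. H. Manton, and B. Ristic, "Source localisation using binary measurements," arXiv:1711.10153, 2017.

[7] S. Hu, G. Zeng, W. Xue, H. Fang, J. Wu, and B. Mu, "RSS-based localization: Ensuring consistency and asymptotic efficiency," arXiv:2505.13070, 2025.

[8] D. Sanz-Alonso, A. M. Stuart, and A. Taeb, *Inverse Problems and Data Assimilation*, arXiv:1810.06191.

## Appendix

Neither observation below is used in Section IV.

**Assumption III.2 cannot be omitted.** Cut a square into three closed vertical strips $W_1,W_2,W_3$, place one sensor in each so that the three are not collinear, and put $s$ above the square. Form one environment by adding to $W_1$ the segment from the midpoint of its top edge to $s$. Form a second by doing this to $W_2$ instead. In both, the environment and all regions are compact and connected. Segments have zero area, so the two environments have identical measurements and identical scores. The only correct decision is $1$ in the first and $2$ in the second. The conclusion of Theorem IV.4 therefore fails for at least one of them.

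**The limit of $\Psi$.** In [1] this limit is written $\Psi(\sigma)\to p(z)>0$. Because $p(z)$ depends on $\sigma$, Theorem IV.3 states it as a difference. Under Assumption III.2, inequality (4) also gives $\Psi(\sigma)/p(z)\to1$ in probability.

In general $p(z)$ has no finite limit. Let $s$ be interior to $C$, and let $K$ be a Lipschitz constant for $g$ near $s$. For small $\sigma$, applying the right side of (3) on the disc of radius $\sigma$ about $s$ gives

$$
p(z)\ \ge\ \pi\sigma^2\,\varphi\big(K\sigma+\|n\|\big)\ =\ \frac{\pi\,\sigma^{2-N}}{A(2\pi)^{N/2}}\exp\!\Big(-\tfrac12\big(K+\|n\|/\sigma\big)^2\Big).
$$

The law of $\|n\|/\sigma$ does not depend on $\sigma$, and $N\ge3$. Hence $p(z)$ tends to infinity in probability. In the setting of Theorem IV.3, so do $\Psi(\sigma)$ and the score of the correct region.
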